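\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\TT}{\mathbb T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\hook}{\operatorname{hook}}
\newcommand{\ind}{\mathbf 1}

\title[The limits of network archaeology on bounded-degree substrates]
{Shortcut noise and the limits of network archaeology on bounded-degree tree substrates}
\author{Claude}
\date{Autonomous unpublished manuscript}

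\begin{document}

\begin{abstract}
We study root finding for a growing tree on $n$ vertices that is observed together
with independent Erd\H{o}s--R\'enyi shortcuts of constant mean degree $\lambda$.
Bhamidi and Sakanaveeti proved that, for the random recursive tree, confidence sets
of bounded size exist for every $\lambda$. We show that this fails for every
degree-based attachment rule that caps degrees at some $d\ge3$. Once $\lambda$
exceeds a constant depending on the rule, any $M$ vertices chosen from the unlabeled
graph contain the root with probability $O(\sqrt{M/n})$. Conversely, for every such
rule, bounded confidence sets exist whenever $\lambda\le(d-1)^2-3$. They come from
an unbiased estimate of the expected percolation cluster size in the hidden tree.
For capped uniform attachment and for diffusion on the $d$-regular tree the two
bounds match up to a universal factor: the optimal confidence set passes from
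bounded to linear size at noise of order $d^2$.
\end{abstract}

\maketitle

\section{Introduction}

The root-finding problem of network archaeology asks for a short list of vertices
that is likely to contain the first vertex of a growing graph, given only the final
unlabeled graph. For many growing trees the list can have a length that depends on
the error tolerance alone \cite{BDL17,KL17,BB22}. It is natural to ask whether this
survives when the tree is mixed with unrelated edges.

Bhamidi and Sakanaveeti \cite{BS26} showed that it does for the random recursive
tree with Erd\H{o}s--R\'enyi shortcuts of any fixed mean degree $\lambda$. They
percolate the observed graph so sparsely that the shortcuts become subcritical,
while the cluster, or blob, of the root in the tree still grows polynomially.
Devroye, Lugosi and Maitra \cite{DLM26} reached $\lambda=o(\log n)$ on the same
substrate by keeping only vertices of high degree. The authors of \cite{BS26}
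propose to extend their program to trees in which a newcomer chooses its parent
with probability proportional to a general function $f$ of the degree.

We identify a limit to that extension. Suppose that $f$ vanishes at some degree
$d\ge3$, so that a vertex with $d$ neighbors accepts no more. This class includes
the model of \cite{BS26} with a degree cap. It also includes diffusion on a regular
tree, the standard model for locating the source of a rumor \cite{SZ11}. Without
noise, the root of any such tree can be confined to a bounded set. We prove that a
large enough \emph{constant} shortcut intensity hides the root from every
procedure, to the point that a confidence set must contain a positive fraction of
all vertices.

The difficulty is that the hidden tree is spanning. The observed graph is easily
told apart from an Erd\H{o}s--R\'enyi graph, so a direct second-moment comparison
with pure noise fails. Also, there are no vertices outside the tree among which its
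old part could hide. Our main device is to cut the old part into small pieces and
graft them back, along shortcut edges, as recently born subtrees. At constant
$\lambda$ some vertices have no usable shortcut. They form subcritical clusters,
and much of the proof consists in carrying them along with their neighbors.

\subsection{Informal description of our contributions}
There are two results. The first is the lower bound just described. It holds for
every attachment function with cap $d$ and for every $n>\lambda$. For capped
uniform attachment and regular diffusion it applies as soon as $\lambda\ge Cd^2$,
with $C$ universal.

The second shows that the order $d^2$ cannot be lowered. Auxiliary percolation by
itself cannot reach $\lambda=d-1$ on these substrates (Remark~\ref{rem:plain}), and
tree degrees do not grow with $n$. We therefore replace the sampled blob by an
unbiased estimate of its expected size. Shortcuts then cancel in the mean and
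enter only through the fluctuations. In effect, the subcriticality condition of
\cite{BS26} has to hold at retention $q^2$ instead of $q$. This gives bounded
confidence sets for all $\lambda\le(d-1)^2-3$, and slightly beyond, by a rule that
does not use $f$.

\medskip
\noindent\textbf{Organization of the paper.}
The model and the estimator are set up in Section~\ref{sec:model}, and the theorems
are stated in Section~\ref{sec:results}. Section~\ref{sec:discussion} compares them
with earlier work and lists what is left open. Section~\ref{sec:proofs} contains
the proofs.

\section{Model and notation}\label{sec:model}

Fix $d\ge3$ and put $D=d-1$. An \emph{attachment function with cap $d$} is a map
$f:\{1,\dots,d\}\to[0,\infty)$ with $f(d)=0$ and $f(j)>0$ for $j<d$. We normalize
it so that $\max f=1$, and we set $f(0)=1$. The tree $T_1$ is a single vertex $o$,
the root. Given $T_i$, the next vertex attaches to $v\in T_i$ with probability
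\[
\frac{f(\deg v)}{F(T_i)},\qquad F(T):=\sum_{v\in T}f(\deg v).
\]
Write
\[
\beta:=\min\{f(1),f(2)\},\qquad \gamma:=\min_{1\le j<d}f(j).
\]
More than half the vertices of any tree have degree at most two, so
\begin{equation}\label{eq:F}
\beta i/2\le F(T_i)\le i .
\end{equation}
Our two main examples are \emph{capped uniform attachment}, $f(j)=\ind\{j<d\}$,
and \emph{diffusion on the $d$-regular tree}, $f(j)=(d-j)/(d-1)$. In both,
$\beta\ge1/2$ and $\gamma\ge1/d$.

Let $H_n$ be an independent Erd\H{o}s--R\'enyi graph on the vertices of $T_n$ with
edge probability $\lambda/n$. The observation is the unlabeled version $G_n^\circ$
of $G_n=T_n\cup H_n$. A \emph{rule with budget $M\ge1$} is an
isomorphism-invariant, possibly randomized map $\mathcal A$ that selects at most
$M$ vertices. It may depend on $n$, $f$ and $\lambda$.

\subsection{Percolation and the signed blob score}
Retain each edge of $T_n$ independently with probability $q$. Given $T_n$, the blob
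containing $v$ has expected size
\[
b(v):=\sum_{u\in T_n}q^{\dist(u,v)},
\]
where distance is measured in $T_n$. To estimate $b(v)$ from $G_n^\circ$, give each
pair $e$ of vertices the weight
\[
\widehat A_e:=\frac{\ind\{e\in G_n\}-\lambda/n}{1-\lambda/n}.
\]
This equals $1$ on tree edges and has conditional mean zero on all other pairs.
Put $\ell=\lceil\log^2n\rceil$ and define the \emph{signed blob score}
\begin{equation}\label{eq:score}
Y(v):=\sum_{\xi}q^{|\xi|}\prod_{e\in\xi}\widehat A_e .
\end{equation}
The sum is over self-avoiding paths $\xi$ in the complete graph that start at $v$
and have length $0\le|\xi|\le\ell$. Let $\mathcal H_M(G_n^\circ)$ consist of the
$M$ vertices of largest score, with ties broken at random. We choose $q$ so that
\begin{equation}\label{eq:qrange}
\frac1D<q<\frac1{\sqrt D},\qquad
\lambda q^2\chi(q^2)<1,\qquad\text{where }\chi(x):=\frac{(1+x)^2}{1-Dx^2}.
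\end{equation}
Such a $q$ exists precisely when
\[
\lambda<\lambda_*(d):=\frac{D^3(D^3-1)}{(D^2+1)^2}.
\]
One checks that $\lambda_*(d)>(d-1)^2-3$ for all $d\ge3$, and $\lambda_*(3)=2.24$.

\section{Results}\label{sec:results}

We state the lower bound first, and then the root-finding theorem that complements
it.

\begin{thm}[Constant noise hides the root]\label{thm:lower}
For every $\beta_0\in(0,1]$ there is $C_0=C_0(\beta_0)<\infty$ with the following
property. Let $d\ge3$, let $f$ be an attachment function with cap $d$ and
$\beta\ge\beta_0$, and suppose that
\[
C_0\left(d^2+\log\frac1\gamma\right)\le\lambda<n .
\]
Then every rule $\mathcal A$ with budget $M$ satisfies
\[
\PP\{o\in\mathcal A(G_n^\circ)\}\le C_0\sqrt{M/n}.
\]
\end{thm}

\begin{thm}[Root finding below $\lambda_*(d)$]\label{thm:upper}
Fix $d\ge3$, an attachment function $f$ with cap $d$, and
$0\le\lambda<\lambda_*(d)$. Choose $q$ satisfying \eqref{eq:qrange}. For every
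$\eps>0$ there is a finite $M=M(\eps,f,\lambda,q)$ such that
\[
\liminf_{n\to\infty}\PP\{o\in\mathcal H_M(G_n^\circ)\}\ge1-\eps .
\]
\end{thm}

For $\eps\in(0,1)$, let $M_n(\eps)$ be the least budget of a rule that contains the
root with probability at least $1-\eps$. Since $\beta\ge1/2$ and $\gamma\ge1/d$ in
the two examples, the theorems give the following at once.

\begin{cor}[The critical noise has order $d^2$]\label{cor:order}
There is a universal constant $C$ such that, for capped uniform attachment and for
diffusion on the $d$-regular tree, for all $d\ge3$ and all $\eps\in(0,1)$,
\[
\begin{aligned}
\limsup_{n\to\infty}M_n(\eps)&<\infty &&\text{if }\lambda<\lambda_*(d),\\
\liminf_{n\to\infty}M_n(\eps)/n&\ge(1-\eps)^2/C &&\text{if }\lambda\ge Cd^2 .
\end{aligned}
\]
\end{cor}

\begin{rem}\label{rem:plain}
The scheme of \cite{BS26} needs an unbounded root blob and a subcritical shortcut
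layer. Under a cap, the root blob is dominated by a percolation cluster of the
$d$-regular tree, which is finite almost surely when $q\le1/D$. The retained
shortcuts alone fail to be subcritical when $q\lambda\ge1$. The two requirements
are therefore incompatible for $\lambda\ge d-1$.
\end{rem}

\section{Discussion and related work}\label{sec:discussion}

\noindent\textbf{Root finding in trees.}
Confidence sets of bounded size were introduced in \cite{BDL17}, and general
attachment functions were treated in \cite{BB22}. Source detection for diffusions
on regular trees goes back to \cite{SZ11}, with confidence sets in \cite{KL17}.
For that model without noise, the optimal budget is
$\exp(\Theta(\sqrt{\log(1/\eps)}))$, with constants independent of $d$
\cite{AFKLT24}. Corollary~\ref{cor:order} shows that the tolerance to noise, in
contrast, depends strongly on $d$.

\medskip
\noindent\textbf{Noisy substrates.}
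Attachment trees with Erd\H{o}s--R\'enyi noise were proposed by Crane and Xu
\cite{CX21}. The closest works to ours are \cite{BS26} and \cite{DLM26}. Both give
positive results for the uncapped random recursive tree, and both use the fact
that old vertices have unboundedly many children. We know of no earlier
root-finding result, positive or negative, for capped attachment trees with
shortcuts. The idea of ranking by percolation blobs is taken from \cite{BS26}. The
quantity $\lambda q^2\chi(q^2)$ is their branching factor at retention $q^2$, with
the susceptibility replaced by a bound valid for all trees of maximum degree $d$.

\medskip
\noindent\textbf{Planted trees.}
Massouli\'e, Stephan and Towsley \cite{MST19} plant a path or a complete $D$-ary
tree on $o(n)$ vertices in a sparse random graph. They show that the path cannot be
reconstructed when $\lambda>1$, and that the $D$-ary tree cannot be reconstructed
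completely. There almost all vertices carry only noise, and the conclusions
concern overlap with the planted set. Planted spanning trees without a growth
history are studied in \cite{MMX25} (recovery) and \cite{AALRS26} (detection).

\medskip
\noindent\textbf{Techniques.}
Weighted counts of self-avoiding paths are a standard tool in community detection
\cite{Mas14,MNS18,HS17}, and the score \eqref{eq:score} borrows that idea.
Expansions over rooted connected subgraphs appear in bounds for low-degree
estimators \cite{SW22}. Here the expansion is applied to the law of the observation
itself, so the bound covers all estimators. The continuous-time embedding of
attachment trees is classical; see \cite{RTV07,BB22}.

\medskip
\noindent\textbf{Limitations and possible extensions.}
We determine the critical noise only up to a constant factor. We do not show that
bounded budgets give way to linear ones at a single value of $\lambda$. For general
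$f$, the noise required by Theorem~\ref{thm:lower} depends on $\beta$ and $\gamma$,
and we do not know whether it must. The budget in Theorem~\ref{thm:upper} is not
optimized, and direct evaluation of \eqref{eq:score} takes quasi-polynomial time.
We prove nothing about attachment functions that never vanish.

\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:units}--\ref{sec:prooflower} prove Theorem~\ref{thm:lower}. We
divide the tree into units that can be moved along shortcuts, bound the probability
of each arrangement of units around the root, and show by grafting that detached
units are hard to locate. An orthogonal expansion then combines these estimates.
Sections~\ref{sec:blobs}--\ref{sec:proofupper} prove Theorem~\ref{thm:upper}, by
showing that the root has one of the largest values of $b$ and that the moments of
$Y$ are controlled by those of $b$.

\subsection{Decoys, units and patterns}\label{sec:units}

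Until the end of Section~\ref{sec:prooflower}, write $T=T_n$, and let $T^v$ be the
subtree of descendants of $v$, including $v$. We use the hook formula
\cite[\S5.1.4, Exercise 20]{Knu98}: a rooted forest on $N$ vertices has
$N!/\prod_v\hook(v)$ orderings in which each vertex follows its ancestors, where
$\hook(v)$ counts the descendants of $v$, including $v$.

\medskip
\noindent\textbf{Slots and histories.}
Let $\TT$ be the infinite $d$-regular tree rooted at $o$, with a fixed total order
on its vertices. The \emph{slots} of a vertex are its children in $\TT$. We grow
$T$ inside $\TT$ by placing each newcomer in a uniformly chosen vacant slot of its
parent. Put $\bar f(j)=f(j)/(d-j)$, so that $\gamma/d\le\bar f(j)\le1$ for $j<d$.
The \emph{history} $h$, the list of vertices in order of birth, has probability
\begin{equation}\label{eq:history}
P_n(h)=\prod_{i=1}^{n-1}\frac1{F(T_i)}\;
\prod_{v\in T}\ \prod_{j=\ind\{v\ne o\}}^{\deg v-1}\bar f(j).
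\end{equation}
The product over $v$ depends only on the final tree.

\medskip
\noindent\textbf{Splitting the noise.}
Let $\pi:T\to[n]$ be a uniform bijection. Let $N_1$ be a directed multigraph on
$[n]$ with independent Poisson numbers of arcs, of mean $\lambda/(4n)$ for each
ordered pair, loops included. Let $N_2$ be an undirected multigraph with
independent Poisson multiplicities of mean
\[
p:=-\log(1-\lambda/n)-\frac{\lambda}{2n}\ge\frac\lambda{2n}.
\]
These objects are independent of each other given $h$. Let $\widehat G$ be the
undirected multigraph $\pi(T)+N_1+N_2$, with loops discarded. Forgetting
multiplicities and labels gives a copy of $G_n^\circ$. It therefore suffices to
bound the chance that $\pi(o)$ is among $M$ labels chosen from $\widehat G$.
Through $\pi$, we also regard the arcs of $N_1$ as joining vertices of $T$.

\medskip
\noindent\textbf{Decoys.}
A \emph{host} is a vertex that has degree at most two in $T$ and is among the first
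$\lceil3n/4\rceil$ vertices born. There are at least $n/4$ hosts. A vertex is
\emph{mobile} if it sends at least $\lambda/32$ arcs of $N_1$ to hosts, and
\emph{stuck} otherwise. The number of such arcs is Poisson with mean at least
$\lambda/16$. By Chernoff's bound, given $h$ and $\pi$, vertices are stuck
independently with probability at most
\[
\delta:=e^{-\lambda/128}.
\]
Each mobile vertex picks one of these arcs uniformly as its \emph{decoy}. Given
$h$, $\pi$ and the set of stuck vertices, the heads of the decoys are independent
uniform hosts.

\medskip
\noindent\textbf{Units.}
Working upward from the leaves, call $v$ \emph{dead} if all its children in $T$ are
dead and, in addition, $v$ is stuck or has at least $D$ children. Other vertices
are \emph{live}. An \emph{anchor} is a live mobile vertex. A live stuck vertex has
a live child, so a vertex $v$ is live exactly when $T^v$ contains an anchor. For
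live $v$, let $r(v)$ be the distance from $v$ to the nearest anchor in $T^v$.

Suppose that $o$ is live. Let each dead vertex point to its parent, and let each
live stuck vertex $v$ point to its first live child $v'$ with $r(v')=r(v)-1$.
Following pointers from any vertex leads to an anchor. The \emph{unit} $\tau_a$ of
an anchor $a$ consists of the vertices that lead to $a$. It is a subtree made of
$a$, a possibly empty path of live stuck vertices directly above $a$, called the
\emph{stem}, and dead subtrees hanging from these vertices. We root $\tau_a$ at
$a$, so that pointers go from child to parent, and write $c(\tau_a)$ for the
product of its hooks. Edges of $T$ between different units are \emph{links}.

\begin{lem}[Structure of units]\label{lem:units}
In each maximal dead subtree at least half the vertices are stuck. If $o$ is live,
every vertex of a rooted unit has at most $D$ children in that unit.
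\end{lem}

\begin{proof}
The leaves of a dead subtree are stuck, and its mobile vertices have at least
$D\ge2$ children. So the mobile vertices are fewer than the leaves.

A vertex other than the anchor uses one of its at most $d$ edges for its pointer.
The neighbors of an anchor within its unit are its dead children and possibly its
parent. Since the anchor is live, it has at most $D-1$ dead children, or at most
$D$ if it is $o$.
\end{proof}

\noindent\textbf{Patterns.}
Suppose that $o$ is live, and let $S\ni o$ be a connected union of units. An anchor
of $S$ is \emph{exposed} if the head of its decoy lies in $S$, or equals the head
of the decoy of an earlier anchor of $S$ in the order of $\TT$. The \emph{pattern}
$\sigma$ of $S$ records:
\begin{enumerate}[label=\textup{(\roman*)}]
\item the subtree $S\subset\TT$;
\item the union $U$ of the components of $T\setminus\{\text{anchors}\}$ that meet
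$S$, together with the set of children in $T$ of each vertex of $U$;
\item the set $J$ of exposed anchors of $S$.
\end{enumerate}
The anchors of $S$ are the vertices of $S\setminus U$. A child of a vertex of $U$
is either in $U$ or an anchor. Hence $\sigma$ determines which vertices of $U$ are
dead, their pointers, the units of $S$, and the set $\Lambda$ of links inside $S$.
Write
\[
m=|S|,\qquad k=|S\setminus U|,\qquad u=|U|,\qquad
c(\sigma)=\prod_{a\in S\setminus U}c(\tau_a).
\]
Then $|\Lambda|=k-1$ and $m-k\le u$. Let $E_\sigma$ be the event that $o$ is live
and $S$ is a union of units with pattern $\sigma$. We consider only patterns with
$\PP(E_\sigma)>0$.

\subsection{The probability of a pattern}

Grafting a unit will cost a factor $c(\tau_a)$, which can be factorially large in
the size of the unit. The next lemma shows that costly units are correspondingly
rare.

\begin{lem}[Pattern bound]\label{lem:pattern}
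For every pattern $\sigma$,
\[
\PP(E_\sigma)\,c(\sigma)\le(2e^2)^m
\left(\frac{16ed}{\beta\gamma}\right)^{u}\delta^{u/2}
\left(\frac{8m}{n}\right)^{|J|}.
\]
\end{lem}

\begin{proof}
Call a live vertex of $U$ \emph{unary} if it has exactly one live child, and
\emph{branching} otherwise. Let $U'$ be the set of dead and unary vertices of $U$.
The ancestral order of $\TT$ makes $U'$ a forest, and in this proof $\hook(v)$
refers to that forest.

\emph{Step 1: the cost.} We claim that
\begin{equation}\label{eq:cost}
c(\sigma)\le(2e^2)^m\,2^u\prod_{v\in U'}\hook(v).
\end{equation}
Take a unit $\tau$ of $S$ whose stem has $r$ vertices, of which $r_1$ are unary and
$r_2$ are branching. A dead vertex $v$ contributes $|T^v|=\hook(v)$ to $c(\tau)$.
The anchor and the stem contribute at most
\[
|\tau|^{r+1}\le e^{2|\tau|}\,r!\le(2e^2)^{|\tau|}\,r_1!\,r_2!\,.
\]
The $i$th unary vertex from the bottom of the stem has hook at least $i$, so $r_1!$
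is at most the product of these hooks. Likewise $r_2!$ is at most the product of
$r(v)\le2^{r(v)-1}$ over the branching vertices $v$ of the stem.

Each branching $v$ has a live child $v'$ to which it does not point. This child is
the highest vertex of its own unit. The stem of that unit has $r(v')\ge r(v)-1$
vertices, all in $U$. Different $v$ give different units, so
$\sum_{v\text{ branching}}(r(v)-1)\le u$. This proves \eqref{eq:cost}.

\emph{Step 2: the shape of the tree.} Put $\kappa=\gamma/d$. We claim that the
probability that $T$ contains $U$, with the prescribed children, is at most
\begin{equation}\label{eq:shape}
\left(\frac{4e}{\beta\kappa}\right)^{|U'|}\prod_{v\in U'}\frac1{\hook(v)}.
\end{equation}
Call a slot \emph{guarded} if it belongs to a dead vertex of $U$, or if it belongs
to a unary vertex and is not the position of its live child. On the event in
question, a guarded slot can be occupied only by a dead vertex of $U'$.

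Fix distinct birth times $(t_v)_{v\in U'}$ in $[n]$, increasing along ancestral
lines, and put $u_i=\#\{v\in U':t_v\le i\}$. Suppose that the growth up to time $i$
is consistent with these times and with the event, and that $u_i'$ of the $u_i$
vertices already born are dead. These $u_i$ vertices have at least
$(d-2)u_i+u_i'$ guarded slots, of which at most $u_i'$ are occupied. So at least
$u_i$ guarded slots are vacant. By \eqref{eq:F}, each is filled at the next step
with probability at least $\kappa/i$.

If $i+1$ is not one of the $t_v$, none of them may be filled. This has probability
at most $e^{-\kappa u_i/i}$. If $i+1=t_v$, the next vertex must be $v$. Since
$\kappa u_i/i\le1$, this has probability at most
\[
\frac{2}{\beta i}\le\frac{4e}{\beta t_v}\,e^{-\kappa u_i/i}.
\]
We multiply over $i$ and use $\sum_{i=t}^{n-1}1/i\ge\log(n/t)$. The event occurs
with the given birth times with probability at most
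\[
\prod_{v\in U'}\frac{4e}{\beta t_v}\left(\frac{t_v}{n}\right)^{\kappa}.
\]
(If $o\in U'$, then $t_o=1$ and the extra factor $4e/\beta$ exceeds one.) This
expression is symmetric in the $t_v$. By the hook formula, a fraction
$1/\prod\hook(v)$ of their relative orders is allowed. Since
$\sum_{t\le n}t^{\kappa-1}n^{-\kappa}\le1/\kappa$, we obtain \eqref{eq:shape}.

\emph{Step 3: the noise.} The set $U$ consists of stuck live vertices and maximal
dead subtrees. By Lemma~\ref{lem:units}, at least half of $U$ is stuck on
$E_\sigma$. Given $h$ and $\pi$, this has probability at most $2^u\delta^{u/2}$.
Now condition also on the set of stuck vertices, and reveal the decoys of the
anchors of $S$ in order. Each anchor is exposed with conditional probability at
most $(m+k)/(n/4)\le8m/n$. Multiplying these bounds by \eqref{eq:cost} and
\eqref{eq:shape} proves the lemma.
\end{proof}

\subsection{Hiding units by grafting}

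Fix $\sigma$. On $E_\sigma$, delete from $T$ every link with an endpoint in $S$.
What remains is the forest $T\setminus S$ and the units of $S$. Orient the edges of
$T\setminus S$ from child to parent, and color each of them red with probability
$1/2$, independently. Orient the edges in the units of $S$ along their pointers,
and color all of them red. Apply $\pi$ and add the arcs of $N_1$.

The \emph{trimmed graph} $X$ is the resulting directed multigraph on $[n]$. It
records which arcs are red, but not whether an uncolored arc came from $T$ or from
$N_1$. Each unit of $S$ is mapped to a component of the red graph. For an injection
$\varphi:S\to[n]$ and a tuple $w\in[n]^{S\setminus U}$, put
\[
P_x(\varphi)=\PP(E_\sigma,\ X=x,\ \pi|_S=\varphi),\qquad
\bar P_x(w)=\PP(E_\sigma,\ X=x,\ \pi|_{S\setminus U}=w).
\]
The next lemma bounds the probability of guessing the labels of all the anchors
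from $X$. Below, $A_1,A_2,A_3$ denote constants depending only on $\beta_0$.

\begin{lem}[Grafting bound]\label{lem:graft}
For every pattern $\sigma$,
\[
\sum_x\max_w\bar P_x(w)\le
A_1^m\left(\frac d\gamma\right)^{m-k}c(\sigma)\,n^{-k}\left(\frac nm\right)^{|J|}.
\]
\end{lem}

\begin{proof}
Let $I$ be the set of unexposed anchors of $S$, and let $m_1$ be the total size of
their units. We compare with the following experiment, whose law we call $\QQ$.
Grow a tree $T'$ with $n+m_1$ vertices, and discard the outcome unless
$S\subset T'$. Form the disjoint union of $T'\setminus S$ and the units $\tau_a$,
$a\in J$. This forest has $n$ vertices. Label it by a uniform bijection $\pi'$ onto
$[n]$. Orient and color $T'\setminus S$ and the units as above, add an independent
copy of $N_1$, and call the result $X'$.

\emph{Step 1: the map.} Fix $x$ and $w$. Let $\omega$ specify the history $h$, the
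labeling $\pi$, the coloring of $T\setminus S$, the value $\mathbf n$ of $N_1$, and
the ordered pairs $(e_a)_{a\in I}$ on which the decoys of the unexposed anchors
lie. Consider those $\omega$ that are compatible with the event defining
$\bar P_x(w)$. For them, the heads of the $e_a$ are distinct hosts outside $S$.

For each $a\in I$, graft a copy of $\tau_a$ into a vacant slot of the head of
$e_a$. We use an embedding of $\tau_a$ into the $D$-ary tree that is fixed in
advance, and exists by Lemma~\ref{lem:units}. Insert the $m_1$ new vertices into
$h$ after position $\lceil3n/4\rceil$, in any way that puts each after its parent.
Give each new vertex the label of the vertex it copies, and keep the labels on
$T\setminus S$ and on the exposed units. Color the edges inside the grafts red,
leave the attaching edges uncolored, and keep the other colors. Finally replace
$\mathbf n$ by $\mathbf n'=\mathbf n-\sum_{a\in I}e_a$.

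Every choice of slots and insertion produces an outcome of $\QQ$ with $X'=x$ and
$\pi'|_J=w|_J$, because the attaching edges take the place of the removed decoys.
This outcome determines $\omega$ and the choices made. Indeed, the grafts are the
subtrees of $T'$ rooted at the vertices labeled $w_a$, $a\in I$.

\emph{Step 2: the weights.} The labelings have probability $1/n!$ in both
experiments. The coloring is less likely under $\QQ$ by a factor $2^{m_1}$. An
anchor chooses its decoy among at least $\lambda/32$ arcs, so the probability of
$\mathbf n$ and the pairs $e_a$ is at most
\[
\PP(N_1=\mathbf n)\prod_{a\in I}\frac{32\,\mathbf n(e_a)}{\lambda}
=\left(\frac8n\right)^{|I|}\PP(N_1=\mathbf n').
\]

We compare the histories using \eqref{eq:history}. Summed over its vacant slots,
each host used contributes an extra factor $f(1)$ or $f(2)$, which is at least
$\beta$. Each of the at most $m-k$ edges inside the grafts contributes at least
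$\gamma/d$. Each of the $m_1$ new steps has normalizer at most $2n$. Put
$L=\lfloor n/4\rfloor$. At each of the last $L$ old steps the normalizer is at
least $3\beta n/8$ by \eqref{eq:F}, and it increases by at most $2m$. These
increases cost a total factor of at most
\[
\left(1+\frac{16m}{3\beta n}\right)^{n/4}\le e^{2m/\beta}.
\]
By the hook formula, the number of insertions is
\[
\frac{(L+m_1)!}{L!\,\prod_{a\in I}c(\tau_a)}\ge\frac{(n/4)^{m_1}}{c(\sigma)}.
\]
The histories obtained from $h$ thus have total probability at least
\[
P_n(h)\,\beta^m(\gamma/d)^{m-k}e^{-2m/\beta}\,8^{-m}/c(\sigma).
\]
Summing over $\omega$ gives
\begin{equation}\label{eq:dominate}
\bar P_x(w)\le\left(\frac{128e^{2/\beta}}{\beta}\right)^m
\left(\frac d\gamma\right)^{m-k}c(\sigma)\,n^{-|I|}\,
\QQ(X'=x,\ \pi'|_J=w|_J).
\end{equation}

\emph{Step 3: exposed units.} For each isomorphism type $\tau$ of rooted trees, let
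$j_\tau$ be the number of exposed units of that type. Permuting isomorphic exposed
units preserves $X'$ and $\QQ$, so
\[
\QQ(X'=x,\ \pi'|_J=w|_J)\le\frac{\QQ(X'=x)}{\prod_\tau j_\tau!}.
\]
Put $s_\tau=4^{-|\tau|}$. The Catalan bound on the number of rooted trees gives
$\sum_\tau s_\tau\le1$. Since $(ms_\tau)^{j}/j!\le e^{ms_\tau}$ for all $j$,
\[
\prod_\tau\frac1{j_\tau!}\le e^m\,m^{-|J|}\prod_\tau s_\tau^{-j_\tau}
\le(4e)^m\,m^{-|J|}.
\]
Substitute this in \eqref{eq:dominate}, use $|I|=k-|J|$, and sum over $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

\begin{proof}
\emph{Step 1: expansion around the root.} Let $*$ denote convolution of signed
measures on multigraphs on $[n]$, with respect to addition of edge multiplicities.
Write $[K]$ for the point mass at $K$, with orientations, colors and loops
forgotten. For a pair $e$ put $z_e=[e]-[\varnothing]$, and for a set $E$ of pairs
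let $z^E$ be the convolution of the $z_e$, $e\in E$. Let $\nu$ be the law of $N_2$.

Condition on everything except $N_2$, and suppose that $o$ is live. The law of
$\widehat G$ is then a convolution containing one factor $[\varnothing]+z_e$ for
each link. Expand these factors. Group the terms according to the component $S$ of
$o$ in the graph formed by the units and the links for which $z_e$ was chosen.
Within a group, the links inside $S$ contribute $z_e$, the links leaving $S$
contribute $[\varnothing]$, and the other links sum back to $[e]$. The conditional
law of $\widehat G$ is therefore
\[
\sum_S[X]*z^{\pi(\Lambda)}*\nu,
\]
where $S$ runs over the connected unions of units containing $o$, and $X$ and
$\Lambda$ are those of $S$. Averaging gives, for $v\in[n]$,
\begin{equation}\label{eq:expansion}
\PP(o\text{ live},\ \pi(o)=v,\ \widehat G\in\cdot\,)
=\sum_\sigma\sum_x[x]*\sum_{\varphi:\varphi(o)=v}P_x(\varphi)\,
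z^{\varphi(\Lambda)}*\nu .
\end{equation}

\emph{Step 2: orthogonality.} The measure $z^E*\nu$ has density
$\prod_{e\in E}(N_2(e)/p-1)$ with respect to $\nu$. These densities are orthogonal
in $L^2(\nu)$ for different $E$, and have squared norm $p^{-|E|}$. Fix $\sigma$,
and let $\Phi_{x,v}$ be the density of the inner sum in \eqref{eq:expansion}. Then
\[
\sum_v\|\Phi_{x,v}\|_2^2=p^{-(k-1)}\sum_{\varphi,\varphi'}
P_x(\varphi)P_x(\varphi')\,
\ind\{\varphi(o)=\varphi'(o),\ \varphi(\Lambda)=\varphi'(\Lambda)\}.
\]
In a nonzero term, the trees $\varphi(S)$ and $\varphi'(S)$ both equal the
component of $\varphi(o)$ in the graph formed by $\varphi(\Lambda)$ and the red
edges of $x$. So $\varphi^{-1}\varphi'$ is an automorphism of the rooted tree $S$.
Writing $\Aut(S)$ for the number of these, we get
\begin{equation}\label{eq:gram}
\sum_v\|\Phi_{x,v}\|_2^2\le
p^{-(k-1)}\Aut(S)\,\PP(E_\sigma,X=x)\max_w\bar P_x(w).
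\end{equation}

Let $a_v(\widehat G)\in[0,1]$ be the probability that the rule selects $v$. Then
$\sum_va_v^2\le M$. By \eqref{eq:expansion} and Cauchy--Schwarz, the contribution
of $\sigma$ to the success probability is at most $\sqrt M\,\Theta_\sigma$ in
absolute value, where
\[
\Theta_\sigma:=\sum_x\Big(\sum_v\|\Phi_{x,v}\|_2^2\Big)^{1/2}.
\]
By \eqref{eq:gram} and Cauchy--Schwarz in $x$,
\[
\Theta_\sigma^2\le p^{-(k-1)}\Aut(S)\,\PP(E_\sigma)\sum_x\max_w\bar P_x(w).
\]
Now apply Lemmas~\ref{lem:graft} and~\ref{lem:pattern}. The powers of $n/m$ cancel.
Since $p\ge\lambda/(2n)$, $\lambda\ge1$ and $m-k\le u$, we obtain
\begin{equation}\label{eq:theta}
\Theta_\sigma^2\le\frac1n\,A_2^m\,\lambda^{-(m-1)}\Aut(S)\,\zeta^{u},
\qquad
\zeta:=\frac{16e\lambda d^2}{\beta\gamma^2}\,e^{-\lambda/256}.
\end{equation}

\emph{Step 3: summation.} Put $A_3=4\sqrt{A_2}$. If $C_0$ is large enough in terms
of $\beta_0$, the assumption on $\lambda$ implies
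\begin{equation}\label{eq:small}
3^d\sqrt\zeta\le\frac12,\qquad y:=\frac{A_3}{\sqrt\lambda}\le\frac1{4d}.
\end{equation}
Given $S$, there are at most $4^m$ choices for $S\cap U$ and $J$. The highest
vertex of each component of $U$ lies in $S$. The rest of the pattern is therefore
specified by going through $U$ from the top down and marking each slot as vacant,
an anchor, or a member of $U$. This gives at most $3^{du}$ possibilities for a
given $u$. Let $c_S(v)$ be the number of children of $v$ in $S$, so that
$\Aut(S)\le\prod_vc_S(v)!$. By \eqref{eq:theta} and \eqref{eq:small},
\[
\sum_\sigma\Theta_\sigma\le\frac{2A_3}{\sqrt n}
\sum_{S\ni o}y^{|S|-1}\prod_{v\in S}\sqrt{c_S(v)!}\,.
\]
The last sum is at most $2$. This follows by induction on a bound for the height of
$S$, because
\[
\sum_{j=0}^d\binom dj\sqrt{j!}\,(2y)^j\le\sum_{j\ge0}(2dy)^j\le2 .
\]
Finally, if $o$ is dead then at least half of $T$ is stuck, by
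Lemma~\ref{lem:units}. Since $\sqrt\delta\le\zeta\le1/4$, this has probability at
most $2^n\delta^{n/2}\le2^{-n}\le\sqrt{M/n}$. The success probability is thus at
most $(4A_3+1)\sqrt{M/n}$.
\end{proof}

\subsection{Blob input for capped attachment trees}\label{sec:blobs}

From here on, constants may depend on $f$, $q$, $\lambda$ and the moment order $s$.

\begin{lem}[Expected blob sizes]\label{lem:blobs}
Let $1/D<q<1/\sqrt D$. There are $a\in(0,1/2)$ and an even integer $s\ge2$ such
that
\[
\frac{n^a}{b(o)}=O_{\PP}(1),\qquad\sum_{v\in T_n}b(v)^s=O_{\PP}(n^{sa}).
\]
Moreover, $T_n$ has height at most $\ell$ with probability tending to one.
\end{lem}

\begin{proof}
Let each vertex of degree $j$ give birth at rate $f(j)$, and let $T(t)$ be the tree
at time $t$. At the time $t_n$ when it reaches size $n$, it has the law of $T_n$.
The process is dominated by a Yule process, and every vertex eventually reaches
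degree $d$. For a non-root vertex, the expected sum of $e^{-\alpha t}$ over its
ages $t$ at the births of its children is
\[
\mathcal L(\alpha)=\sum_{j=1}^{D}\prod_{i=1}^j\frac{f(i)}{f(i)+\alpha}.
\]
This Laplace transform is log-convex and decreases from $D$ to $0$. Define
$\alpha,\theta>0$ by $q\mathcal L(\alpha)=1$ and $\mathcal L(\theta)=1$, and put
$a=\alpha/\theta$. Log-convexity gives $\mathcal L(\theta/2)\le\sqrt D<1/q$, so
$a<1/2$. Choose an even $s$ with $s\alpha>\theta$.

Consider the subtree of a non-root vertex at age $t$, and let $|v|$ denote depth
in that subtree. Put $\psi(d)=0$ and
$\psi(j)=f(j)(1+\psi(j+1))/(f(j)+\alpha)$ for $1\le j<d$. Then
$\psi(1)=\mathcal L(\alpha)=1/q$ and $\psi\le D$. Define
\[
Z(t)=\sum_vq^{|v|},\qquad R(t)=\sum_vq^{|v|}\psi(\deg v).
\]
Since $\sum_vq^{|v|+1}(d-\deg v)=1+(qD-1)Z(t)$ and $qD>1$, the ratio $Z(t)/R(t)$
lies between two positive constants.

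A birth to a vertex $v$ of degree $j$ increases $R$ by
\[
\Delta=q^{|v|}\big(1+\psi(j+1)-\psi(j)\big)
=q^{|v|}\,\frac{\alpha\psi(j)}{f(j)}\in(0,d].
\]
So $R$ has drift $\alpha R$, and $e^{-\alpha t}R(t)$ is a martingale. The polynomial
$\Pi(x)=x(x+d)\cdots(x+(s-1)d)$ is convex on $[0,\infty)$, which gives
\[
\Pi(x+\Delta)-\Pi(x)\le\frac\Delta d\big(\Pi(x+d)-\Pi(x)\big)
=\frac{s\Delta\,\Pi(x)}x .
\]
Hence $\Pi(R)$ has drift at most $s\alpha\Pi(R)$, and
\begin{equation}\label{eq:Zmoment}
\EE Z(t)^s\le Ce^{s\alpha t}.
\end{equation}
In particular the martingale converges almost surely and in $L^2$ to a limit $W$
with positive mean. Decomposing over the $D$ children gives
$\PP(W=0)=\PP(W=0)^D$, so $W>0$ almost surely. Thus $Z(t)\asymp e^{\alpha t}$
almost surely as $t\to\infty$.

The same argument applies with $q=1$ and $\theta$ in place of $\alpha$. Summing
over the $d$ subtrees of the root, we conclude that almost surely
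$t_n=\theta^{-1}\log n+O(1)$ and $b(o)\asymp e^{\alpha t_n}\asymp n^a$.

Next let $Z_v(t)$ be the sum of $q^{\dist(u,v)}$ over the descendants $u$ of $v$ in
$T(t)$, including $v$. Let $\eta_v$ be the birth time of $v$. The bound
\eqref{eq:Zmoment} extends to the root, so
\[
\EE\sum_{v\in T(t)}Z_v(t)^s\le Ce^{s\alpha t}\,\EE\sum_ve^{-s\alpha\eta_v}
\le Ce^{s\alpha t}\Big(1+d\sum_{i\ge0}\mathcal L(s\alpha)^i\Big).
\]
The series converges because $s\alpha>\theta$. The sum on the left increases with
$t$, and $t_n-\theta^{-1}\log n$ is tight. Therefore
$\sum_vZ_v(t_n)^s=O_{\PP}(n^{sa})$.

We have $b(v)\le\sum_iq^iZ_{v^{(i)}}(t_n)$, where $v^{(i)}$ is the $i$th ancestor of
$v$. Each vertex is the $i$th ancestor of at most $2D^i$ vertices, and
$qD^{1/s}<1$. Minkowski's inequality now gives the bound on $\sum_vb(v)^s$.

Finally, all birth rates are at most one. So $T(t)$ reaches depth $\ell$ with
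probability at most $(dt)^\ell/\ell!$, which tends to zero for $t=O(\log n)$.
\end{proof}

\subsection{Moments of the signed blob score}

In this subsection the tree is fixed and only the shortcuts are random.

\begin{lem}[Score moments]\label{lem:moments}
Assume \eqref{eq:qrange}, and fix an even $s\ge2$ and $a'<1/2$. Uniformly over
trees $T$ on $n$ vertices with maximum degree at most $d$ and
$B:=\max_vb(v)\le n^{a'}$, for all large $n$,
\[
\sum_v\EE Y(v)^s\le C\sum_vb(v)^s,\qquad
\max_v\Var Y(v)\le\frac Cn\sum_vb(v)^2+o(B^2).
\]
\end{lem}

\begin{proof}
Put $x=q^2$ and $\bar p=\lambda/(n-\lambda)$. The weights $\widehat A_e$ of non-tree
pairs are independent and centered. For $n\ge2\lambda$ they satisfy
$\EE|\widehat A_e|^j\le\bar p$ for all $j\ge2$.

\emph{Step 1: paths that use shortcuts.} Since $Dx<1$, we have
$\sum_ux^{\dist(u,v)}\le C$ for every $v$. We also have
\begin{equation}\label{eq:suscept}
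\sum_{u,v}x^{\dist(u,v)}\le n\chi(x).
\end{equation}
To see this, root $T$ at a leaf, and let $i$ and $j$ be the distances from $u$ and
$v$ to their last common ancestor. Given $u$ and $i\ge j$, there are at most $n_j$
choices of $v$, where $n_0=1$ and $n_j=(D-1)D^{j-1}$ for $j\ge1$. By symmetry the
sum is at most
\[
n\sum_{j\ge0}n_jx^{2j}\Big(1+\frac{2x}{1-x}\Big)=n\chi(x).
\]

Call a path \emph{mixed} if it contains a non-tree pair. A path with $j\ge1$ such
pairs is determined by the endpoints of its $j+1$ pieces in $T$. So, for any two
vertices $y,y'$,
\begin{equation}\label{eq:mixed}
\sum_{\xi:\,y\to y'\text{ mixed}}x^{|\xi|}\,
\bar p^{\,\#\{\text{non-tree pairs of }\xi\}}
\le C\sum_{j\ge1}(x\bar p)^j\big(n\chi(x)\big)^{j-1}\le\frac Cn .
\end{equation}
Here we used $\lambda x\chi(x)<1$.

\emph{Step 2: diagrams.} Expand $\EE Y(v)^s$ as a sum over paths
$\xi_1,\dots,\xi_s$ from $v$. A term vanishes unless each non-tree pair that occurs
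lies on at least two paths. Otherwise its absolute value is at most
$q^{\sum|\xi_i|}$ times one factor $\bar p$ for each distinct non-tree pair.

Let $\Gamma$ be the union of the paths, and let $g\le s\ell$ be its cycle rank,
the number of edges minus the number of vertices plus one. The \emph{nodes} of
$\Gamma$ are $v$, the final vertices of the paths, and the vertices of degree at
least three. They cut $\Gamma$ into \emph{segments}, and a path that uses part of a
segment uses all of it. There are at most $s+1$ leaves, hence at most $2s+2g$ nodes
and $2s+3g$ segments. Each segment is of one of three types, listed with a bound on
its total weight when its ends are at $y$ and $y'$:
\begin{enumerate}[label=\textup{(\roman*)}]
\item \emph{single}: used by one path, and so contained in $T$, with weight
$q^{\dist(y,y')}$;
\item used by several paths and contained in $T$, with weight at most
$x^{\dist(y,y')}$;
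\item mixed, and so used by several paths, with total weight at most $C/n$ by
\eqref{eq:mixed}.
\end{enumerate}
The \emph{diagram} is the abstract multigraph of nodes and segments, together with
the starting node, the types, and the set of segments on each path. The number of
diagrams of cycle rank $g$ is at most $(C(1+g))^{C(1+g)}$. For $g\le s\ell$ this is
at most $C(C\ell)^{Cg}$, after enlarging $C$.

There are at most $s+2g$ single segments. Indeed, consider a single segment of
$\xi_i$, and let $y$ be its last vertex in the direction of $\xi_i$. If $y$ is on
no other path, then it is the final vertex of $\xi_i$. This accounts for at most
$s$ segments. Otherwise $y$ lies on some $\xi_j$ with $j\ne i$. Build $\Gamma$ edge
by edge, taking the paths in order. If $j<i$, the last edge of the segment is new
and closes a cycle, so this happens at most $g$ times. Reversing the order of the
paths gives the same bound for $j>i$.

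\emph{Step 3: summation.} Since $T$ is a tree, the segments of types (i) and (ii)
form a forest in the diagram. Extend it to a spanning tree. The $g$ remaining
segments are mixed, and we bound each by $C/n$. Root the spanning tree at a node
whose position $y_0$ has the largest value of $b$ among the nodes, and sum over the
other positions, starting from the leaves. A single segment contributes at most
$b(y_0)$, and any other segment contributes at most $C$. As $b\ge1$, each diagram
contributes to $\sum_v\EE Y(v)^s$ at most
\[
C^{1+g}\,n^{-g}\sum_{y_0}b(y_0)^{s+2g}
\le C^{1+g}\left(\frac{B^2}n\right)^{g}\sum_{y}b(y)^s .
\]
Since $(C\ell)^CB^2/n\to0$, summing over diagrams proves the first bound.

The variance of $Y(v)$ is the sum of the terms with $s=2$ that contain a non-tree
pair. If $g=0$, the two paths share a mixed initial part ending at some $y$, and
then continue in $T$. By \eqref{eq:mixed} these terms total at most
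$(C/n)\sum_yb(y)^2$. If $g\ge1$, root the spanning tree at $v$ and bound the
contribution of each single segment by $B$. Each diagram then contributes at most
$C^{1+g}B^2(B^2/n)^g$, and the sum over all diagrams with $g\ge1$ is $o(B^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proofupper}

\begin{proof}
Take $a$ and $s$ from Lemma~\ref{lem:blobs}. There are $\eta>0$ and $K<\infty$ such
that, for all large $n$, with probability at least $1-\eps/2$,
\[
b(o)\ge2\eta n^a,\qquad\sum_vb(v)^s\le Kn^{sa},\qquad
\operatorname{height}(T_n)\le\ell .
\]
Condition on such a tree. Then $B\le K^{1/s}n^a$, so Lemma~\ref{lem:moments} applies
with any $a'\in(a,1/2)$. By Jensen's inequality,
\[
\frac1n\sum_vb(v)^2\le(Kn^{sa-1})^{2/s}=o(n^{2a}).
\]
Hence $\Var Y(o)=o(n^{2a})$. Only paths in $T_n$ contribute to the mean of $Y(o)$,
so this mean equals $b(o)$ by the height bound. Chebyshev's inequality gives
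$Y(o)\ge\eta n^a$ with probability $1-o(1)$.

On the other hand, Lemma~\ref{lem:moments} gives
\[
\EE\,\#\{v:Y(v)\ge\eta n^a\}\le\frac{\sum_v\EE Y(v)^s}{(\eta n^a)^s}
\le\frac{CK}{\eta^s}.
\]
Take $M\ge2CK/(\eps\eta^s)$. With conditional probability at least
$1-\eps/2-o(1)$, the root has score at least $\eta n^a$ and at most $M$ vertices
do. In that case $o\in\mathcal H_M(G_n^\circ)$, however ties are broken.
\end{proof}

\begin{thebibliography}{AALRS26}

\bibitem[AALRS26]{AALRS26}
L.~Addario-Berry, O.~Angel, G.~Lugosi, M.~Z. R\'acz and T.~Schramm.
The statistical threshold for planted matchings and spanning trees.
arXiv:2602.07669, 2026.

\bibitem[AFKLT24]{AFKLT24}
L.~Addario-Berry, C.~Fontaine, R.~Khanfir, L.-R. Langevin and S.~T\^etu.
Optimal root recovery for uniform attachment trees and $d$-regular growing trees.
arXiv:2411.18614, 2024.

\bibitem[BB22]{BB22}
S.~Banerjee and S.~Bhamidi.
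Root finding algorithms and persistence of Jordan centrality in growing random
trees. \emph{Ann. Appl. Probab.} 32 (2022), 2180--2210.

\bibitem[BDL17]{BDL17}
S.~Bubeck, L.~Devroye and G.~Lugosi.
Finding Adam in random growing trees.
\emph{Random Structures Algorithms} 50 (2017), 158--172.

\bibitem[BS26]{BS26}
S.~Bhamidi and A.~Sakanaveeti.
Subcritical percolation and network archaeology on random recursive tree substrate
networks. arXiv:2607.21428, 2026.

\bibitem[CX21]{CX21}
H.~Crane and M.~Xu.
Root and community inference on the latent growth process of a network.
arXiv:2107.00153, 2021.

\bibitem[DLM26]{DLM26}
L.~Devroye, G.~Lugosi and N.~Maitra.
Finding Adam in noisy trees. arXiv:2607.18201, 2026.

\bibitem[HS17]{HS17}
S.~B. Hopkins and D.~Steurer.
Efficient Bayesian estimation from few samples: community detection and related
problems. In \emph{Proc. FOCS}, 2017.

\bibitem[KL17]{KL17}
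J.~Khim and P.-L. Loh.
Confidence sets for the source of a diffusion in regular trees.
\emph{IEEE Trans. Netw. Sci. Eng.} 4 (2017), 27--40.

\bibitem[Knu98]{Knu98}
D.~E. Knuth.
\emph{The Art of Computer Programming, Vol.~3}. Second edition, Addison-Wesley, 1998.

\bibitem[Mas14]{Mas14}
L.~Massouli\'e.
Community detection thresholds and the weak Ramanujan property.
In \emph{Proc. STOC}, 2014.

\bibitem[MMX25]{MMX25}
M.~Moharrami, C.~Moore and J.~Xu.
The planted spanning tree problem. arXiv:2502.08790, 2025.

\bibitem[MNS18]{MNS18}
E.~Mossel, J.~Neeman and A.~Sly.
A proof of the block model threshold conjecture.
\emph{Combinatorica} 38 (2018), 665--708.

\bibitem[MST19]{MST19}
L.~Massouli\'e, L.~Stephan and D.~Towsley.
Planting trees in graphs, and finding them back.
In \emph{Proc. COLT}, 2019. arXiv:1811.01800.

\bibitem[RTV07]{RTV07}
A.~Rudas, B.~T\'oth and B.~Valk\'o.
Random trees and general branching processes.
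\emph{Random Structures Algorithms} 31 (2007), 186--202.

\bibitem[SW22]{SW22}
T.~Schramm and A.~S. Wein.
Computational barriers to estimation from low-degree polynomials.
\emph{Ann. Statist.} 50 (2022), 1833--1858.

\bibitem[SZ11]{SZ11}
D.~Shah and T.~Zaman.
Rumors in a network: who's the culprit?
\emph{IEEE Trans. Inform. Theory} 57 (2011), 5163--5181.

\end{thebibliography}

\end{document}
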